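# The Complexity of Recognizing Complete Approximations of Incomplete Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** When table completeness statements do not guarantee that a conjunctive query is fully answered, the query can be replaced by its Minimal Complete Generalization (MCG), by a Maximal Complete Instantiation (MCI), or by a complete specialization that is maximal among those with at most $k$ additional atoms ($k$-MCS). Corman, Nutt and Savković placed the recognition of MCGs in $\mathrm{P}^{\mathrm{NP}}$ and that of MCIs in $\Pi_2^P$, and left open whether these bounds are tight. We show that the first problem is $\Theta_2^P$-complete. The second is $\Pi_2^P$-complete, already for one fixed statement.

We then classify all fixed sets of statements by a decidable criterion, called tameness. A set is tame exactly when the number of MCIs is polynomial in the size of the query. For tame sets, MCIs and $k$-MCSs can be recognized in $\Theta_2^P$. For every other set and every fixed $k$, both problems are $\Pi_2^P$-complete once one unrelated binary table is declared complete.

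## 1 Introduction

A database that is still being filled is often known to be complete in parts. This knowledge may certify that a query misses no answers. If it does not, one can offer the user a nearby query for which it does: a more general one, which loses no answer, or a more specific one, whose statistics can be trusted. We study how hard it is to tell whether such a replacement is the best possible.

As a running example we adapt the school database of [6]. Consider three *table completeness statements* (TCSs), which say that the database contains *(i)* all primary schools, *(ii)* all schools in Merano, and *(iii)* all pupils attending a school in Merano. Under *(i)* alone, there is one way to make a query about schools complete, namely to restrict each school to be primary. Under *(i)* and *(ii)*, there is a *choice* for each school. Under *(i)* and *(iii)*, each pupil must be *joined* with a suitable school. We will see that choices and joins are the only sources of $\Pi_2^P$-hardness, and that each of them causes it once a complete binary table is available.

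Reasoning about completeness goes back to Motro [10] and Levy [9], and was developed for TCSs in [11, 12]. Complete approximations were proposed in [13, 14] and studied systematically by Corman, Nutt and Savković [6]. They showed that recognizing MCGs is in $\mathrm{P}^{\mathrm{NP}}$ and that recognizing MCIs is in $\Pi_2^P$, noted that the latter problem is DP-hard, and left matching lower bounds open. Among related problems, recognizing a best approximation of bounded treewidth is DP-complete [2], and deciding whether a fact lies in an inclusion-minimal image of a query is $\Sigma_2^P$-complete (see [3]). Our reductions use two standard devices, the clause–variable encoding of formulas and the replacement of edges by copies of a fixed structure [7].

**Contributions.**

- We show that recognizing MCGs is $\Theta_2^P$-complete when the statements are part of the input. Hence it is not $\mathrm{P}^{\mathrm{NP}}$-hard unless $\mathrm{P}^{\mathrm{NP}}=\Theta_2^P$.
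- We show that recognizing MCIs is $\Pi_2^P$-complete. This holds for the fixed school statements of [6], and for the single statement about flights considered there.
- We define *tame* sets of statements and show that tameness is decidable. Under a fixed tame set, a query has polynomially many MCIs and $k$-MCSs, which can be recognized in $\Theta_2^P$.
- Under every fixed set that is not tame, some queries have exponentially many MCIs. After adding one complete binary table, recognizing MCIs is $\Pi_2^P$-complete, and so is recognizing $k$-MCSs for each fixed $k$.

All hardness results hold for minimal Boolean queries. As in [6], queries may contain constants.

**Organization.** Section 2 recalls the framework. Sections 3 and 4 treat generalization and specialization. Four proofs are given in the appendix.

## 2 Query Completeness

**Preliminaries.** Terms are constants or variables. A *query* has the form $Q(\bar u)\leftarrow B$, where the body $B$ is a finite set of atoms containing all variables of $\bar u$. We write $|Q|$ for $|B|$. Substitutions fix all constants. Applying a substitution $\beta$ to head and body gives the *instantiation* $\beta Q$.

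A *homomorphism* from $Q$ to $Q'$ is a substitution that maps the head to the head and the body into the body. One exists iff $Q'\sqsubseteq Q$, that is, iff $Q'$ is contained in $Q$ [5]. A query is *minimal* if it has no redundant atom. This is the case if its only endomorphism is the identity.

The class $\Theta_2^P$ consists of the problems solvable in polynomial time with logarithmically many calls to an NP oracle or, equivalently, with polynomially many nonadaptive calls [4, 8].

**Completeness Theory.** A TCS $\mathit{Compl}(A;G)$ consists of an atom $A$ and a finite set of atoms $G$, its condition. A pair of finite instances $D^a\subseteq D^i$ satisfies it if, for all assignments $\sigma$, we have $\sigma A\in D^a$ whenever $\sigma A\in D^i$ and $\sigma G\subseteq D^i$. A query $Q$ is *complete* wrt a finite set $\mathbf C$ of TCSs if $Q(D^a)=Q(D^i)$ for all pairs satisfying $\mathbf C$.

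**Example 1.** The statements of the introduction are
$$
\begin{aligned}
C_1&:\ \mathit{Compl}(\mathit{school}(S,\mathit{primary},D);\ \mathit{true}),\\
C_2&:\ \mathit{Compl}(\mathit{school}(S,T,\mathit{merano});\ \mathit{true}),\\
C_3&:\ \mathit{Compl}(\mathit{pupil}(N,C,S);\ \mathit{school}(S,T,\mathit{merano})).
\end{aligned}
$$
The running example of [6] consists of $C_1$, $C_3$ and a statement about a third table. The flight statement of [6] is $C_{\mathit{fl}}=\mathit{Compl}(\mathit{conn}(X,Y);\mathit{conn}(Y,Z))$. △

**Reasoning with Closed Sets.** An atom $F$ is *supported* in a set of atoms $M$ if $\sigma A=F$ and $\sigma G\subseteq M$ for some $\mathit{Compl}(A;G)\in\mathbf C$ and some $\sigma$. A finite set $M$ is *closed* if all its atoms are supported in $M$. A query is closed if its body is.

**Proposition 2 (Completeness and Closedness [6]).** *Closed queries are complete, and complete minimal queries are closed.*

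By retracting a complete query onto a minimal subquery, we obtain an equivalent closed instantiation with no more atoms. When comparing a candidate with other complete queries, we may therefore assume that the latter are closed.

Let $K$ be the set of constants in $\mathbf C$, and let $g$ be the largest size of a condition. Terms outside $K$ are *ordinary*. A *$K$-map* is a function on terms that fixes $K$; it may move ordinary constants. If $F$ is supported in $M$ and $\rho$ is a $K$-map, then $\rho F$ is supported in $\rho M$. Hence *unions of closed sets, and images of closed sets under $K$-maps, are closed.* In particular, a closed set can be made ground by renaming its ordinary terms to new constants.

## 3 Query Generalization

An *MCG* of $Q(\bar u)\leftarrow B$ is a $\sqsubseteq$-minimal complete query containing $Q$. The algorithm of [6] deletes unsupported atoms until none is left, and so computes the largest closed subset $B^*$ of $B$. It is shown there that an MCG exists iff $B^*$ contains all head variables, and that the MCGs are then the queries equivalent to $Q^*(\bar u)\leftarrow B^*$.

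**Theorem 3 (Complexity of MCGs).** *Given $\mathbf C$, $Q$ and $Q'$, deciding whether $Q'$ is an MCG of $Q$ wrt $\mathbf C$ is $\Theta_2^P$-complete. Hardness holds for minimal Boolean queries over a fixed schema.*

*Proof.* *(Membership)* We use the census technique [8]. Whether $B$ has a closed subset with at least $s$ atoms is an NP question, so binary search finds $|B^*|$. A last call asks for a closed subset of this size that contains the head variables and defines a query equivalent to $Q'$. The only closed subset of this size is $B^*$.

*(Hardness)* Consider lists of formulas $\varphi_1,\dots,\varphi_{2n}$ in which the satisfiable ones come first. By Wagner's theorem [16], a problem is $\Theta_2^P$-hard if the parity of the number of satisfiable formulas in such lists reduces to it. This number is even iff, for all $i$, satisfiability of $\varphi_{2i-1}$ implies that of $\varphi_{2i}$.

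By standard reductions and padding, we obtain disjoint loop-free graphs $G_i,H_i$ and a number $m\ge2$ such that the condition reads: whenever $G_i$ has an $m$-clique, $H_i$ is 3-colourable. Let $\mathbf C$ consist of
$$
\mathit{Compl}(S(I,X,Y);\mathit{true}),\qquad
\mathit{Compl}\big(R(I,X,Y);\{S(I,Z_p,Z_q)\mid 1\le p<q\le m\}\big),
$$
and of $\mathit{Compl}(R(I,c,c');\mathit{true})$ for the six pairs of distinct colours $c,c'$.

The Boolean query $Q'$ has the ground atoms $R(i,c,c')$ for these pairs, and $S(i,e,e')$ for all adjacent vertices $e,e'$ of $G_i$. The query $Q$ has in addition $R(i,X_h,X_{h'})$ for all adjacent $h,h'$ in $H_i$, and $U(X_h,h)$ for all vertices $h$ of $H_i$. The $U$-atoms make $Q$ minimal.

Now $B^*$ consists of the body of $Q'$ and the $R$-atoms of those $H_i$ for which $G_i$ has an $m$-clique. It maps into the body of $Q'$ iff all these $H_i$ are 3-colourable. ∎

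## 4 Query Specialization

An *MCI* of $Q$ is a $\sqsubseteq$-maximal complete instantiation of $Q$. A *$k$-MCS* of $Q$ is $\sqsubseteq$-maximal among the complete queries that are contained in $Q$ and have at most $|Q|+k$ atoms. We count both up to equivalence. From now on $\mathbf C$ and $k\geq0$ are fixed. *Recognition* is the problem of deciding, given $Q$ and $Q'$, whether $Q'$ is an MCI, respectively a $k$-MCS, of $Q$.

Both problems are in $\Pi_2^P$, by the argument given for MCIs in [6]. Checking everything except maximality is in NP. To refute maximality, one guesses a better query and verifies it with an NP oracle.

**Definition 4 (Tameness).** A *pattern* is an atom all of whose constants are in $K$. A pattern $P$ is *light* in $M$ if, after its variables are renamed apart from $M$, it is supported in $M\cup\{P\}$. The set $\mathbf C$ is *tame* if, for every closed $M$ and every relation $R$ occurring in $M$, all $R$-atoms of $M$ are instances of a single pattern that is light in $M$.

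Suppose that $P$ is light in $M$ and that some $K$-map sends $M$ into $M'$. Then $P$ is light in $M'$, and every instance of $P$ in $M'$ is supported in $M'$.

**Example 5.** The set $\{C_1\}$ is tame. The set $\{C_1,C_2\}$ is not. The atoms $\mathit{school}(s,\mathit{primary},d)$ and $\mathit{school}(s',t,\mathit{merano})$ form a closed set, and their only common pattern, $\mathit{school}(S,T,D)$, is not light. △

Let $\mathbf C^E=\mathbf C\cup\{\mathit{Compl}(E(X,Y);\mathit{true})\}$, where $E$ does not occur in $\mathbf C$. A set is closed wrt $\mathbf C^E$ iff its atoms over relations other than $E$ form a closed set wrt $\mathbf C$. In particular, $\mathbf C^E$ is tame if $\mathbf C$ is.

**Theorem 6 (Dichotomy).** *Tameness is decidable. Moreover, the following holds for every finite set $\mathbf C$ of TCSs and every $k\ge0$.*

1. *If $\mathbf C$ is tame, then queries have polynomially many MCIs and $k$-MCSs, and both recognition problems are in $\Theta_2^P$. This holds wrt $\mathbf C$ and wrt $\mathbf C^E$.*
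2. *Otherwise, there are queries with $O(n)$ atoms and at least $2^n$ MCIs wrt $\mathbf C$. Both recognition problems wrt $\mathbf C^E$ are $\Pi_2^P$-complete, even for minimal Boolean queries.*

The table $E$ cannot simply be dropped from the hardness claim. The statements $\mathit{Compl}(U(0);\mathit{true})$ and $\mathit{Compl}(U(1);\mathit{true})$ form a set that is not tame. However, containment over unary relations is tractable, so for this set both problems are in DP.

We prove decidability in Appendix A and the other claims in the rest of this section.

### 4.1 Tame Sets, Joins and Choices

**Proposition 7 (Few Candidates).** *Let $\mathbf C$ be tame. Given $Q$, one can compute in polynomial time a list of complete instantiations of $Q$ such that every complete instantiation is contained in a member of the list. The same holds for complete specializations with at most $|Q|+k$ atoms.*

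*Proof.* Let $d$ be $g$ times the number of relations in $\mathbf C$. Consider a closed query of either kind, with body $M$, and a homomorphism $\beta$ from $Q$ to it. For an instantiation, take $\beta B=M$.

For each relation $R$ in $M$, choose a pattern $P_R$ as in Definition 4. Its support uses at most $g$ atoms of $M$. So all $P_R$ are light in one set $S\subseteq M$ with $|S|\le d$.

For each atom of $S\setminus\beta B$, add to $B$ an atom with new distinct variables, and extend $\beta$ to map it to that atom. Call the result $B^+$. Since $|B^+|\le|B|+d$ and $|\beta B^+|\le|B|+k$, we can choose at most $d$ pairs of atoms identified by $\beta$ whose identification leaves at most $|B|+k$ atoms. Let $S'\subseteq B^+$ consist of these atoms and of one preimage of each atom of $S$.

Let $\gamma$ be the most general substitution that

- identifies two terms occurring in $S'$ or $K$ whenever $\beta$ does, and
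- turns each $R$-atom of $B^+$ into an instance of $P_R$.

These requirements are equations satisfied by $\beta$. Hence $\gamma$ exists and $\beta$ factors through it. The set $\gamma B^+$ has at most $|B|+k$ atoms. It contains an image of $S$ under a $K$-map, and is therefore closed. For instantiations, no atom has been added.

There are polynomially many choices for $S'$, because $|S'|\le3d$. There are constantly many choices for the added atoms, the patterns and the identifications. We try all of them and keep the closed queries of the required kind. ∎

This proves Theorem 6(1). Every MCI or $k$-MCS is equivalent to a member of the corresponding list. A query $Q'$ of the required kind is maximal iff $Q'\sqsubseteq Q''$ implies $Q''\sqsubseteq Q'$ for all members $Q''$, which nonadaptive NP calls can check.

We next describe how tameness can fail.

**Definition 8 (Join).** A *join* $(N,F,a)$ consists of a closed set $N$, an atom $F\in N$ and an ordinary term $a$ of $F$, such that $N\cup\{F[a\mapsto c]\}$ is not closed for a new term $c$.

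**Lemma 9 (Choices).** *Suppose that $\mathbf C$ is not tame and has no join. Then there are a closed ground set $M$, a relation $R$, and $p\ge2$ patterns $P_1,\dots,P_p$ over $R$, none an instance of another, such that:*

*(a) each $P_j$ is light in $M$ and has an instance in $M$;*

*(b) if a $K$-map sends a closed set $M'$ into $M$, then every $R$-atom of $M'$ is an instance of some $P_j$.*

The proof is in Appendix B.

**Proposition 10 (Many MCIs).** *If $\mathbf C$ has a join, then some queries with $O(n)$ atoms have at least $n!$ MCIs. If $\mathbf C$ has no join and is not tame, then some have at least $2^n$.*

*Proof.* We put all variables into the head. Then every instantiation is minimal, and so is complete only if it is closed.

Given a ground join $(N,F,a)$, take the body $\bigcup_{i\le n}\big(N[a\mapsto Y_i]\cup\{F[a\mapsto c_i]\}\big)$ with new constants $c_i$. Each bijection from the $Y_i$ to the $c_i$ gives a closed instantiation. A strictly more general instantiation leaves some variables in place, and so misses some $c_i$. Send this $c_i$ to $c$, and all variables and all other $c_j$ to $a$. This maps the body onto $N\cup\{F[a\mapsto c]\}$, so the body is not closed.

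In the second case, take $M$ from Lemma 9 and add $n$ atoms over $R$ with distinct variables. Instantiating each of them to a new copy of some $P_j$ gives $p^n$ closed queries, by (a). In a closed instantiation that contains one of these queries, each of the $n$ atoms is an instance of some $P_{j'}$, by (b), and has its $P_j$ as an instance. So $j'=j$, and the two queries differ by a renaming.

In both cases, the heads show that the MCIs are pairwise inequivalent. ∎

### 4.2 Maximal Complete Instantiations

Our reductions start from a sentence $\Phi=\forall X_1\dots X_n\,\exists\bar Y\,\varphi$, with $n\ge1$ and $\varphi$ in 3-CNF. Deciding its truth is $\Pi_2^P$-complete [15]. The ways of making $Q$ complete will play the universal quantifier. A homomorphism from $Q'$ back to the completed query will play the existential one.

**Layouts.** A *layout* is a bipartite graph whose nodes are ordinary terms, partitioned into *cells*. Each cell lies on the left or on the right and contains at most one constant. Nodes are variables unless stated otherwise. Every cell tacitly receives two *pins*. These are new constants on the opposite side, adjacent to exactly the nodes of that cell. Pins count as one-node cells and have no pins themselves.

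A *section* picks one node from each cell, namely the constant if there is one. The nodes picked from two cells must be adjacent whenever some edge joins these cells. To *collapse* a cell is to map all its nodes to one of them, again the constant if there is one.

The layout $H(\varphi)$ has a left cell for each propositional variable, with one node per truth value. It has a right cell for each clause, with one node per satisfying assignment of that clause, adjacent to the values it assigns. Its sections correspond to the models of $\varphi$.

To obtain minimal queries we use a *lock*, which is a cell $\{u,v\}$ in which $v$ is a constant. To *anchor* a node $y$, we add a path of one or two new cells, as parity requires, from the lock to the cell of $y$. Each new cell has two nodes. The first nodes form a path from $u$ to $y$. The second nodes form a path from $v$, whose last node is adjacent to all nodes in the cell of $y$.

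Anchors do not restrict sections, since a section can use the second nodes. On the other hand, a cell-preserving graph endomorphism that fixes $u$ and $v$ must fix both paths and $y$.

**Definition 11 (Hinge).** A *hinge* $(N,W,a,b)$ consists of a closed set $N$, a subset $W\subseteq N$ and distinct ordinary terms $a,b$, such that

1. some atom of $W$ contains both $a$ and $b$;
2. $N\cup W[a\mapsto c]$ is not closed for a new term $c$;
3. no $\kappa\in K$ satisfies $N[a\mapsto\kappa]\subseteq N$ or $N[b\mapsto\kappa]\subseteq N$.

**Example 12.** For $\{C_{\mathit{fl}}\}$, take $W=\{\mathit{conn}(b,a)\}$ and $N=W\cup\{\mathit{conn}(a,a)\}$. For the school statements of [6], take $W=\{\mathit{pupil}(b,e,a)\}$ and $N=W\cup\{\mathit{school}(a,\mathit{primary},\mathit{merano})\}$. Finally, every join $(N,F,a)$ of a set $\mathbf C$ gives the hinge $(N\cup\{E(a,b)\},\{F,E(a,b)\},a,b)$ of $\mathbf C^E$, where $b$ is new. △

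The next theorem needs no additional table.

**Theorem 13 (Hinges).** *If $\mathbf C$ has a hinge, then recognizing MCIs wrt $\mathbf C$ is $\Pi_2^P$-complete, even for minimal Boolean queries.*

*Proof.* *(Construction)* Extend $H(\varphi)$ by a lock on the right and a left cell $w_0=\{x\}$, with $x$ adjacent to $u$ and $v$. Anchor all variable nodes of $H(\varphi)$, and call the result $H$. Let $w_1,\dots,w_n$ be the cells of $X_1,\dots,X_n$.

Replace each edge $(y,y')$, where $y$ is on the left, by a copy of $N$. In this copy $a$ becomes $y$ and $b$ becomes $y'$. The other ordinary terms become constants reserved for the pair of cells of $y$ and $y'$. The union $B_0$ of these copies is closed. Let $\rho$ be the $K$-map that returns each term to the term of $N$ it replaces.

Take new constants $c_0,\dots,c_n$, and put $\rho c_i=a$. For $i\ge1$, choose an edge from $w_i$ to one of its pins. For $i=0$, choose the edge $(x,v)$. Let $W_i$ be the copy of $W$ on the chosen edge, with $c_i$ in place of the left node. Let $F_0$ be the copy on $(x,v)$ of an atom of $W$ that contains $a$ and $b$. The Boolean query $Q$ has the body
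$$B=(B_0\setminus\{F_0\})\cup W_0\cup\dots\cup W_n .$$
Let $\pi$ map all nodes of $w_i$ to $c_i$ and collapse the other cells. The candidate is $Q'=\pi Q$. It is closed, because $\pi B=\pi B_0$.

*Claim 1. The only homomorphism from $Q$ to $Q'$ is $\pi$.*

Let $h$ be a homomorphism and $y$ a variable. Then $hy$ shares an atom with each pin of the cell of $y$. In $Q'$, each pin occurs in a single copy of $N$, and the two copies have only $\pi y$ and constants of $K$ in common. Suppose that $hy=\kappa\in K$. Applying $\rho h$ to a pin edge of $y$ gives $N[a\mapsto\kappa]\subseteq N$ or $N[b\mapsto\kappa]\subseteq N$, which is excluded. So $hy=\pi y$.

Consequently, if $Q'\sqsubseteq\beta Q$, then $\pi$ factors through $\beta$. Up to renaming, $\beta$ only merges nodes within cells and maps nodes of $w_i$ to $c_i$. We call such a substitution *admissible*. Conversely, $Q'\sqsubseteq\beta Q$ for every admissible $\beta$.

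*Claim 2. For admissible $\beta$, the set $\beta B$ is closed iff, for every $i\ge0$, some node of $w_i$ is mapped to $c_i$.*

If the condition holds, then $\beta B=\beta B_0$, which is closed. If it fails for $i$, then $c_i$ occurs only in $W_i$. Changing $\rho$ to send $c_i$ to $c$ then maps $\beta B$ onto $N\cup W[a\mapsto c]$, which is not closed.

*Claim 3. If $\beta$ is admissible and $\beta B$ is closed, then $\beta Q\sqsubseteq Q'$ iff $\beta H$ has a section.*

A section defines a homomorphism from $Q'$ to $\beta Q$, because $\beta B=\beta B_0$ and the reserved constants depend only on the cells. Conversely, by Claim 1, such a homomorphism sends each collapsed cell to a node of that cell. The nodes picked from adjacent cells share an atom, by condition 1 of a hinge. Any atom with two nodes comes from an edge between them, so the picked nodes form a section.

*(Correctness)* Suppose that $\Phi$ is true, and let $\beta Q$ be closed with $\beta$ admissible. For each $X_i$, choose a value whose node is mapped to $c_i$, and extend these values to a model of $\varphi$. This gives a section of $H$ whose image is a section of $\beta H$. So $\beta Q\equiv Q'$, and $Q'$ is an MCI.

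Suppose instead that some assignment to the $X_i$ has no extension. Let $\beta$ map $x$ to $c_0$, map the node of the assigned value of $X_i$ to $c_i$, and change nothing else. Then $\beta Q$ is closed and $\beta H$ has no section. So $\beta Q$ strictly contains $Q'$.

*(Minimality)* By Claim 1, the only endomorphism of $Q'$ is the identity, and every endomorphism $h$ of $Q$ satisfies $\pi h=\pi$. No variable is mapped to $c_i$, since $c_i$ shares atoms with at most one pin. So $h$ preserves cells and fixes $x$. It fixes $u$, since $hu=v$ would require $F_0\in B$. The anchors fix all other variables. ∎

For choices, a single reduction covers both problems. We give it in Appendix C.

**Theorem 14 (Hardness of Choices).** *If $\mathbf C$ is not tame and has no join, then recognizing MCIs and recognizing $k$-MCSs wrt $\mathbf C^E$ are $\Pi_2^P$-complete, even for minimal Boolean queries.*

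### 4.3 Adding Atoms

The proof of Theorem 13 does not carry over to $k$-MCSs, even for $k=0$. A specialization can save atoms by merging variables in one place, and spend them on supporting an atom elsewhere.

We therefore let the size bound itself play the universal quantifier. Many unsupported atoms create a cost that we know exactly, and the merges needed to pay it encode a truth assignment. The proof is in Appendix D.

**Theorem 15 (Hardness of Joins).** *If $\mathbf C$ has a join, then recognizing $k$-MCSs wrt $\mathbf C^E$ is $\Pi_2^P$-complete, even for minimal Boolean queries.*

Theorem 6(2) now follows. Proposition 10 gives the number of MCIs. If $\mathbf C$ has a join, hardness follows from Example 12 and Theorems 13 and 15. If it has none, hardness follows from Theorem 14.

## 5 Conclusion

We settled the two complexity questions left open in [6]. The upper bound for MCGs improves to $\Theta_2^P$, which is tight, and the upper bound for MCIs is already tight. For fixed statements together with a complete binary table, one decidable criterion governs the recognition of both MCIs and $k$-MCSs. Unless the polynomial hierarchy collapses, only tame sets allow recognition in polynomial time with a SAT oracle.

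It remains open to classify the sets without a hinge when no complete binary table is present, and to refine the classification of tame sets within $\Theta_2^P$.

# Appendix

## A Tameness Is Decidable

Guarded negation first-order logic (GNFO) is built from atoms and equalities by conjunction, disjunction, existential quantification and guarded negation. A guarded negation has the form $\alpha\wedge\neg\theta$, where the atom or equality $\alpha$ contains all free variables of $\theta$. Its sentences are closed under Boolean operations, and its finite satisfiability problem is decidable [1].

We view a set $M$ of atoms as a structure on its ordinary terms, with relation names that record which positions hold which constants of $K$. There are finitely many atoms without ordinary terms, and we try all sets of them. Splitting the variables of each statement into cases, according to whether they take a value in $K$, gives the following translations.

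- "$M$ is closed" is a conjunction of sentences $\neg\exists\bar x\,(\alpha(\bar x)\wedge\neg\theta(\bar x))$, with $\alpha$ an atom and $\theta$ existential positive.
- "$P$ is light in $M$" is existential positive. One chooses a statement and the variables that are mapped to variables of $P$. Each atom of the condition must then equal $P$ or lie in $M$.
- "Some $R$-atom is not an instance of $P$" is a disjunction of sentences $\exists\bar x\,\alpha(\bar x)$ and $\exists\bar x\,(\alpha(\bar x)\wedge x_i\neq x_j)$.

There are finitely many patterns up to renaming. So "$M$ violates Definition 4" is a computable Boolean combination of GNFO sentences, and we can test whether it has a finite model. ∎

## B Without Joins, Only Choices Remain

*Proof of Lemma 9.* The *pattern of* an atom is obtained by renaming its ordinary terms to new variables. We first show that, for every closed $M$ and every $F\in M$, the pattern $P$ of $F$ is light in $M$.

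Let $F$ have $m$ distinct ordinary terms. The case $m=0$ is trivial. Starting from $F_0=F$, obtain $F_{i+1}$ from $F_i$ by replacing one ordinary term with a new one, going through the $m$ terms cyclically. Each new term thus descends from a term of $F$. Since there is no join, every set $M_i=M\cup\{F_0,\dots,F_i\}$ is closed.

For $j\geq m$, the atom $F_j$ shares ordinary terms only with atoms $F_{j'}$ such that $|j-j'|<m$. Let $i=m(g+1)$, and let $S\subseteq M_i$ consist of $F_i$ and at most $g$ atoms that support it. Let $S_0$ be the part of $S$ connected to $F_i$ through shared ordinary terms. Then $S_0$ consists of atoms $F_j$ with $j\ge m$.

Map each ordinary term of $S_0$ to the corresponding variable of $P$. Map every other new term to its ancestor in $F$, and fix the terms of $M$. This $K$-map sends $F_i$ to $P$ and $S$ into $M\cup\{P\}$. So $P$ is light in $M$.

Now let a ground set $M$ and a relation $R$ violate Definition 4. Among the patterns over $R$ that satisfy (a), let $P_1,\dots,P_p$ be the most general ones, up to renaming. Take $M'$ as in (b), and an $R$-atom in it. The pattern of this atom is light in $M'$, hence in $M$, and it has an instance in $M$. So it is an instance of some $P_j$, which proves (b). Applying (b) to $M$ itself shows that $p\ge2$. ∎

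## C Choices Make Recognition Hard

Here and in Appendix D, we encode an edge $(y,y')$ of a layout, with $y$ on the left, by the atom $E(y,y')$. The $E$-neighbours of a pin are exactly the nodes of its cell. Homomorphisms between the queries we construct therefore preserve cells.

*Proof of Theorem 14.* *(Construction)* Take $M$, $R$ and $P_1,\dots,P_p$ from Lemma 9. A *switch* has tuples $\bar z_0,\dots,\bar z_p$ with pairwise disjoint sets of new variables. The tuple $\bar z_0$ consists of distinct variables, and $R(\bar z_j)$ is a copy of $P_j$ for $j\ge1$. The switch has the following cells:

- a right cell of *hubs* $\ell_0,\dots,\ell_p$;
- for each position $q$ of $R$, a left cell of *ports* $m_{0q},\dots,m_{pq}$, with $m_{jq}$ adjacent to $\ell_j$;
- a left cell of *selectors* $s_1,\dots,s_p$, with $s_j$ adjacent to all hubs except $\ell_j$.

It also has the atoms $R(\bar z_j)$ and $E(z_{jq},m_{jq})$ for all $j\geq0$ and all $q$. Since ports are on the left, $z_{jq}$ is the only $E$-predecessor of $m_{jq}$. Hence:

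(†) A homomorphism that maps one hub to another maps the tuple of the first to the tuple of the second.

We take switches $0,\dots,n$. For $i\ge1$, the selector cell of switch $i$ serves as the cell of $X_i$ in $H(\varphi)$. Here $s_1$ stands for true, and each other selector stands for false. Switch $0$ has an extra selector $s_0$, adjacent to all hubs except $\ell_0$. We add a lock on the right, with $u$ adjacent to this $s_0$ and $v$ adjacent to the other selectors of switch $0$. Then we anchor all variable nodes except $u$.

The Boolean query $Q$ consists of this layout, the atoms of the switches, and $M$. We obtain $Q'$ by collapsing all cells other than hub and port cells, and by mapping $\bar z_0,\ell_0,m_{0q}$ to $\bar z_1,\ell_1,m_{1q}$ in every switch. By Lemma 9(a), $Q'$ is closed, and a $K$-map sends its non-$E$ atoms into $M$.

*(Correctness)* For $J=(j_0,\dots,j_n)\in\{1,\dots,p\}^{n+1}$, obtain $Q_J$ from $Q$ by instantiating $R(\bar z_0)$ in each switch $i$ to a new copy of $P_{j_i}$. Then $Q_J$ is closed. It contains $Q'$: collapse cells as before, but send hub $0$ of switch $i$, with its ports and tuple, to hub $j_i$.

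Let $Q''$ be closed with $Q'\sqsubseteq Q''\sqsubseteq Q$. Its non-$E$ atoms form a closed set that has a $K$-map into $M$. By Lemma 9(b), the image of each $R(\bar z_0)$ in $Q''$ is an instance of some $P_j$. So $Q''\sqsubseteq Q_J$ for some $J$. Moreover, $Q'$ and all $Q_J$ are instantiations of $Q$, and have at most $|Q|$ atoms. Thus being an MCI and being a $k$-MCS both amount, for $Q'$, to having a homomorphism to every $Q_J$.

Suppose that such a homomorphism maps the collapsed selector of switch $i$ to $s_j$. Then $j\ge1$, since the collapsed selector of switch $0$ is adjacent to $v$. The hub $\ell_j$ must go to a different hub, whose $R$-atom is an instance of $P_j$ by (†). As the patterns are incomparable, this hub is $\ell_0$ and $j=j_i$.

Conversely, the choice of $s_{j_i}$ extends to the whole switch, by sending $\ell_{j_i}$ to $\ell_0$ and every other hub to itself. Anchors are sent to their second nodes. So $Q'$ maps to $Q_J$ iff $\varphi$ has a model in which $X_i$ is true exactly when $j_i=1$. This holds for all $J$ iff $\Phi$ is true.

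*(Minimality)* By (†), an endomorphism of $Q'$ fixes all hubs, and is therefore the identity. An endomorphism of $Q$ that maps $u$ to $v$ maps $s_0$ to some $s_j$ with $j\ge1$. It then maps $\ell_j$ to a different hub. But neither another $P_{j'}$ nor the most general atom $R(\bar z_0)$ is an instance of $P_j$. So $u$ is fixed, the anchors fix all nodes, and (†) fixes all tuples. ∎

## D Bounding the Size Makes Joins Hard

*Proof of Theorem 15.* Let $(N,F,a)$ be a ground join and $y$ a variable. A *repair* is a set $X$ of atoms such that $N\cup\{F[a\mapsto y]\}\cup X$ is closed and is mapped into $N$ by a substitution with $y\mapsto a$. The set $N[a\mapsto y]$ is a repair, and the empty set is not. Let $f\ge1$ be the least size of a repair. This number is independent of $\Phi$.

*(Construction)* We introduce propositional *tests* $Z_0$ and $Z_{i,0},Z_{i,1}$ for $1\le i\le n$. Using auxiliary variables, we construct a 3-CNF $\psi$ such that an assignment to the tests extends to a model of $\psi$ iff one of the following holds:

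- $Z_0=1$;
- $Z_{i,0}=Z_{i,1}=1$ for some $i$;
- $\varphi$ has a model $\tau$ with $Z_{i,\tau(X_i)}=1$ for all $i$.

We extend $H(\psi)$ as follows, for numbers $L$ and $\omega$ fixed below.

1. Take copies $N_1,\dots,N_L$ of $N$ with disjoint ordinary constants. Let $t_j$ be the copy of $a$. Let $F_j$ be the copy of $F$ with a variable $y_j$ in place of $t_j$. Add left *demand cells* $\{y_j,t_j\}$.
2. Add a right *guard cell* $\{e_0,\dots,e_L\}$. The node $e_0$ is adjacent to the node $Z_0{=}0$ and to all $t_j$. For $j\ge1$, the node $e_j$ is adjacent to $Z_0{=}1$, to $y_j$, and to all $t_{j'}$ with $j'\ne j$.
3. For each test $Z\neq Z_0$, add a right *heavy cell* $\{y_Z,t_Z\}$ with $\omega$ extra pins. The constant $t_Z$ is adjacent to $Z{=}0$, and $y_Z$ is adjacent to $Z{=}1$.
4. Add a lock on the left, and a right cell with a node $o$ and a node $o_Z$ for each test $Z$. The node $o$ is adjacent to $u$ and to the value $0$ of every test. The node $o_Z$ is adjacent to $v$, to $Z{=}1$, and to both values of every other test.
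5. Anchor the variable nodes of $H(\psi)$ and the nodes $o$ and $o_Z$.

The Boolean query $Q$ has a body $B$ consisting of this layout, the $N_j$ and the $F_j$. Let $\pi$ collapse all cells, and put $Q'=\pi Q$. Then $Q'$ is closed and $|Q'|\le|Q|$. The pins make $\pi$ the only homomorphism from $Q$ to $Q'$.

Let $s$ count the $E$-atoms that contain no extra pin and no node of a demand or guard cell. This number does not depend on $L$ or $\omega$. We set
$$L=n(s+k+1),\qquad \omega=f(s+k+1),$$
so that $fL=n\omega$.

*(If $\Phi$ is false)* Let $\tau$ be an assignment to the $X_i$ that has no extension. Collapse the heavy cells of the tests $Z_{i,\tau(X_i)}$, which saves at least $n\omega$ atoms. For each $j$, add a smallest repair for $N_j$ and $y_j$, renaming its other variables apart. This costs $fL=n\omega$ atoms. The result $Q''$ is closed, has at most $|Q|$ atoms, and satisfies $Q'\sqsubseteq Q''\sqsubseteq Q$.

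A homomorphism from $Q'$ to $Q''$ would give a section. This section picks all $t_j$, hence $e_0$, and hence $Z_0{=}0$. It also picks all $t_Z$, so it sets $Z_{i,b}$ to $1$ only if $b=\tau(X_i)$. No such assignment extends to a model of $\psi$. So $Q'$ is not a $k$-MCS.

*(If $\Phi$ is true)* Let $Q''$ be closed with at most $|Q|+k$ atoms, and let $\beta\colon Q\to Q''$ and $h\colon Q''\to Q'$ be homomorphisms. As $h\beta=\pi$, the substitution $\beta$ merges nodes only within cells. The non-$E$ atoms of $Q'$ are ground and belong to $B$. To prove $Q''\sqsubseteq Q'$, it therefore suffices to find a section of the merged layout.

Suppose first that $\beta$ merges two nodes of a demand or guard cell. Then some $\beta e_j$ with $j\ge1$ is adjacent to all of $t_1,\dots,t_L$. Set $Z_0$ to $1$ and the other tests to $0$. A model of $\psi$ extending this assignment gives a section through $\beta e_j$ and $\beta o_{Z_0}$.

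Suppose now that there is no such merge, and let $\mu$ be the number of heavy cells merged by $\beta$. An atom that contains a node of a demand or guard cell is then not identified with any other atom. Hence
$$|\beta B|\ge|Q|-s-\mu\omega .$$

We claim that $|Q''|\ge|\beta B|+fL$. To prove this, replace each variable of $Q''$ that $h$ maps into $K$ by its image. This preserves closedness, leaves $\beta B$ unchanged, and does not increase the size. Now $h$ maps every ordinary term of a non-$E$ atom to an ordinary constant of exactly one $N_j$.

Let $M_j$ be the set of non-$E$ atoms that $h$ maps into $N_j$. Fix the terms mapped into $N_j$. To the terms mapped into another $N_{j'}$, apply $h$ and then the isomorphism from $N_{j'}$ to $N_j$. This $K$-map sends the closed set of all non-$E$ atoms onto $M_j$, because $N_j\subseteq M_j$. So $M_j$ is closed.

Since $y_j$ is not merged with $t_j$, the term $\beta y_j$ is a variable. Thus $M_j\setminus(N_j\cup\{\beta F_j\})$ is a copy of a repair, and has at least $f$ atoms. These atoms lie outside $\beta B$. Each of them contains a variable, and so belongs to only one $M_j$. This proves the claim.

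Combining the two bounds gives $(n-\mu)\omega\le s+k<\omega$, and so $\mu\ge n$. Set to $1$ exactly the tests whose heavy cells are merged. Either both tests of some $X_i$ are set, or exactly one test of each $X_i$ is. As $\Phi$ is true, the assignment extends to a model of $\psi$ in both cases. This model gives a section through $\beta e_0$ and $\beta o_Z$, where $Z$ is any test set to $1$. So $Q'$ is a $k$-MCS.

*(Minimality)* The query $Q'$ is minimal because $\pi$ is unique. An endomorphism of $Q$ that maps $u$ to $v$ maps $o$ to some $o_Z$, and hence $Z{=}0$ to $Z{=}1$. For $Z\ne Z_0$, this is impossible because only $Z{=}0$ is adjacent to $t_Z$. For $Z_0$, it is impossible because only $e_0$ is adjacent to all $t_j$.

So $u$ and all anchored nodes are fixed. This fixes $e_0$ and each $y_Z$. Each $e_j$ with $j\geq1$ is the only guard adjacent to $Z_0{=}1$ and to all $t_{j'}$ with $j'\ne j$, so it is fixed. Finally, $y_j$ is the only neighbour of $e_j$ in its demand cell, so it is fixed too. ∎
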